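\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\EX}{\mathsf{EX}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\false}{\mathrm{false}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\epsilon}
\newcommand{\zo}{\{0,1\}}

\title{Learning with Arbitrary Covariate Shift without Slicing or Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{KK21} that a concept class is
efficiently PQ-learnable if and only if it is efficiently reliably learnable.
Their reduction trains a preliminary classifier, slices the domain according
to its predictions, and runs a reliable learner on conditional distributions
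until a stopping test succeeds. Ours calls the reliable learner a fixed number
of times and takes the OR of the answers, once for each label. An unusable
example is replaced rather than redrawn, so nothing is conditioned on and no
probability is estimated. The analysis rests on one inequality, which
telescopes over the rounds. The same replacement device simplifies the
converse. As a by-product, the number of calls to the reliable learner falls
from $O(\eps^{-1}\log\eps^{-1})$ to $O(\eps^{-1})$.
\end{abstract}

\section{Introduction}

Suppose that an unknown function $f:X\to\zo$ from a class $C$ labels training
points drawn from $P$, and that we must predict its values on points drawn
from an unrelated distribution $Q$. Without further help this cannot be done
\citep{BLLP10}. \citet{GKKM20} showed that it becomes possible if the learner
sees unlabeled points from $Q$ and is allowed to abstain. Their model is called
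PQ-learning. \citet{KK21} determined its computational complexity: up to
polynomial factors, it is the same as that of \emph{reliable learning}
\citep{KKM12}, a model with one-sided noise and no distribution shift.

The main direction of this equivalence is proved by their Slice-and-Dice
algorithm. At its center is a loop that gives test points the label $1$ and
passes them to a reliable learner. Around that loop, their proof needs:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item a PAC-learning stage, whose output slices the domain and whose error is
carried through the analysis;
\item three tests on unknown probabilities, a geometric-decay bound on the
number of rounds, and a correctness argument for each way of stopping;
\item a concentration argument that replaces exact probabilities by estimates,
the details of which are left to the reader;
\item rejection sampling from conditional distributions, a bound on its
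expected cost, and a timeout to obtain a worst-case bound.
\end{enumerate}
We keep the relabeling idea and show that all four steps can be removed. We
prove both directions of the equivalence for arbitrary classes, arbitrary
distributions and possibly improper learners. The proofs use only the
definitions, averaging and the union bound.

\subsection{PQ-learning}

A PQ-learner outputs a classifier that may answer $\bot$, in which case we say
that it \emph{rejects} the point. It must seldom give a wrong label under $Q$,
and it must seldom reject under $P$. It is thus free to reject test points from
regions that the training distribution hardly visits.

\subsection{Reliable learning}

A positive reliable learner receives arbitrarily labeled data. Say that a
classifier \emph{covers} the points on which it is $1$. The learner must cover
almost none of the negative examples, and nearly as many positive examples as
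any concept in $C$ that covers no negative ones. Reliable learning asks for
this guarantee and for its mirror image with the labels exchanged.

\subsection{The Cover algorithm}

Our algorithm mixes correctly labeled training examples with test points that
are not yet covered, the latter labeled $1$. It runs the positive reliable
learner, adds the result to the covered region, and repeats this $O(1/\eps)$
times. The covered region ends up containing almost all test points with
$f=1$, while nearly coinciding with $\{f=1\}$ under $P$. We do the same for the
other label, and predict wherever the two resulting classifiers agree.

Two choices account for the simplification. First, when a test point is already
covered, we \emph{hand the learner a training example in its place}. This is
harmless, since $f$ makes no mistakes on training examples. Sampling then takes
a fixed number of draws however little test mass remains, and an uncovered
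point has the same weight in every round. The guarantees of different rounds
can therefore be added up, and we never need to know which rounds made
progress. This removes (b), (c) and (d).

Second, we keep the training examples of \emph{both} labels. The inequality
that controls the test error then controls the training error too, which
removes (a). \citet{KK21} motivate slicing by an example with homogeneous
halfspaces in the plane, in which $P$ is uniform on $\{\pm u\}$, $Q$ is uniform
on $\{\pm u,\pm v\}$, and no concept separates $\pm u$ from $\pm v$. We never
ask for such a separation. If $f(u)=1$ and $f(-u)=0$, the only negative example
is $-u$, and an exact learner covers $u$, $v$ and $-v$ within two rounds. The
mirror run covers $-u$, $v$ and $-v$. Both labels claim $\pm v$, so these two
points are rejected, as they should be.

The reduction is also cheaper, as the following bounds show.
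\begin{center}
\begin{tabular}{lcc}
\hline
 & Slice-and-Dice & Cover\\
\hline
Calls to the reliable learner & $O(\eps^{-1}\log\eps^{-1})$ & $O(\eps^{-1})$\\
Accuracy requested & $\Theta(\eps^2/\log\eps^{-1})$ & $\Theta(\eps^2)$\\
Draws per simulated example & $O(\eps^{-1})$ in expectation & $2$\\
Probability estimates & in every round & none\\
\hline
\end{tabular}
\end{center}

\subsection{Related work}

The closest work is \citet{KK21}, which contains the only earlier proof of the
equivalence that we know. From it we take the idea of repeatedly labeling the
surviving test points $1$, and the observation that $f$ has no false positives
on the resulting data. In the converse we follow it in training on the negative
examples and reading $\bot$ as $1$. Combining two one-sided classifiers by
abstaining where they disagree is due to \citet{KKM12}, and iterative rejection
already appears in \citet{GKKM20}.

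Running for a fixed number of rounds also has a precedent. To learn from
positive examples under a smoothness assumption, \citet{LMZ25} solve a
predetermined number of constrained empirical risk minimization problems, each
on the unlabeled points that survived the earlier ones, and intersect the
solutions. Up to complementation, our loop has the same shape. That procedure
is stated for an exact optimizer over a VC class on a finite sample. What we
add to these works is the replacement sampler, used in both directions, and the
resulting inequality~\eqref{eq:key}, which bounds training and test mistakes
together for any black-box reliable learner.

Among later works on PQ-learning, \citet{GSSV24} and \citet{CGKSV26} give
filtering algorithms for structured training distributions. \citet{KPSV26} use
boosting by branching programs to prove that distribution-free PQ-learning is
equivalent to testable learning with distribution shift. They connect the
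latter model to reliable learning through the theorem reproved here.

\section{Preliminaries and Background}

We write $P[\,\cdot\,]$ for a probability over $x\sim P$ and $D[\,\cdot\,]$ for
one over $(x,y)\sim D$. Inside the brackets we drop the argument $x$, and a
comma means ``and''. For $f:X\to\zo$ and $h:X\to\{0,1,\bot\}$, let
\[
\err_P(h;f)=P[h=1-f],\qquad \rej_P(h)=P[h=\bot].
\]
For a distribution $D$ on $X\times\zo$ and $c:X\to\zo$, let
\[
\false^+_D(c)=D[c=1,\,y=0],\qquad \false^-_D(c)=D[c=0,\,y=1].
\]
The oracles $\EX(Q)$ and $\EX(D)$ return independent draws from $Q$ and $D$,
and $\EX(P,f)$ returns $(x,f(x))$ with $x\sim P$. We put $\bar c=1-c$ and
$\bar C=\{\bar c: c\in C\}$.

The definitions below are those used by \citet{KK21}, and as there, $C$
contains both constant functions. A learner takes parameters
$\eps,\delta\in(0,1)$ and runs in time polynomial in $1/\eps$ and $1/\delta$.
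As usual, its hypothesis can be evaluated in polynomial time. Our reductions
are black-box, so they also preserve polynomial dependence on a size parameter
such as the dimension.

\subsection{PQ Learning}

\begin{definition}[\citealp{GKKM20}]
The class $C$ is \emph{PQ-learnable} if some learner has the following
property. For all distributions $P,Q$ on $X$ and all $f\in C$, given $\EX(P,f)$
and $\EX(Q)$, it returns $h:X\to\{0,1,\bot\}$ such that, with probability at
least $1-\delta$, both $\err_Q(h;f)\le\eps$ and $\rej_P(h)\le\eps$.
\end{definition}

\subsection{Reliable Learning}

\begin{definition}[\citealp{KKM12}]
Let $\opt_+(D)=\inf\{\false^-_D(c): c\in C,\ \false^+_D(c)=0\}$. A learner $L$
is a \emph{positive reliable learner} for $C$ if, for every distribution $D$ on
$X\times\zo$, the call $L(\eps,\delta,\EX(D))$ returns $g:X\to\zo$ such that,
with probability at least $1-\delta$,
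\[
\false^+_D(g)\le\eps\qquad\text{and}\qquad\false^-_D(g)\le\opt_+(D)+\eps.
\]
The class $C$ is \emph{reliably learnable} if each of $C$ and $\bar C$ has a
positive reliable learner.
\end{definition}

\section{Equivalence Results}

Theorem~\ref{thm:main} turns reliable learners into a PQ-learner, and
Theorem~\ref{thm:converse} goes the other way. The first uses
Algorithm~\ref{alg:cover}.

\begin{algorithm}[ht]
\caption{Cover}\label{alg:cover}
\DontPrintSemicolon
\SetKwInput{KwIn}{Inputs}
\KwIn{parameters $\eps,\delta$; oracles $\EX(P,f)$ and $\EX(Q)$; a positive
reliable learner $L$ for $C$}
\textbf{let} $T=\lceil 3/\eps\rceil$, $\eta=1/T^2$ and $g_0\equiv 0$\;
\For{$t=1,\dots,T$}{
  \textbf{define} $\EX(D_t)$ as follows:\;
  \quad independently draw $(x,f(x))$ from $\EX(P,f)$, $z$ from $\EX(Q)$, and
  a fair coin\;
  \quad output $(z,1)$ if the coin is heads and $g_{t-1}(z)=0$; otherwise
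  output $(x,f(x))$\;
  $c_t=L(\eta/2,\ \delta/T,\ \EX(D_t))$\;
  $g_t=g_{t-1}\vee c_t$\;
}
\Return{$g=g_T$}
\end{algorithm}

Here is why it works. In each round the learner must cover about as much new
test mass as $f$ would. So whatever mass with $f=1$ it leaves uncovered, it
must make up for with an equal mass of newly covered test points with $f=0$.
Mass that is still missed at the end has been paid for in this way $T$ times,
out of a total budget of $1$. It is therefore at most about $1/T$.

\begin{lemma}\label{lem:cover}
For all $P$, $Q$ and $f\in C$, Algorithm~\ref{alg:cover} runs in polynomial
time, and with probability at least $1-\delta$ its output satisfies
\[
\err_P(g;f)+Q[g=0,\,f=1]\le\eps.
\]
\end{lemma}

We first deduce the main theorem from the lemma.

\begin{theorem}\label{thm:main}
Every reliably learnable class $C$ is PQ-learnable, using
$2\lceil 6/\eps\rceil$ calls to the reliable learners.
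\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:cover} with parameters $\eps/2,\delta/2$ to obtain $g$.
Run it again with the training labels flipped and the learner for $\bar C$, so
that the target is $\bar f\in\bar C$, and let $g'$ be the complement of the
output. By Lemma~\ref{lem:cover}, with probability at least $1-\delta$,
\[
\err_P(g;f)+Q[g=0,\,f=1]\le\frac\eps2
\qquad\text{and}\qquad
\err_P(g';f)+Q[g'=1,\,f=0]\le\frac\eps2 .
\]
Let $h(x)=g(x)$ if $g(x)=g'(x)$, and $h(x)=\bot$ otherwise. Where $h$ rejects,
one of $g,g'$ differs from $f$. Where $h$ errs, either $g=0$ and $f=1$, or
$g'=1$ and $f=0$. Adding the two bounds gives
$\rej_P(h)+\err_Q(h;f)\le\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Each example given to $L$ costs two draws, a coin flip and at most $T$
hypothesis evaluations, so the running time is polynomial. Given the earlier
rounds, call $t$ receives independent examples from the fixed distribution
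$D_t$, and so fails with probability at most $\delta/T$. Hence all calls
succeed with probability at least $1-\delta$. Assume that they do.

The oracle $\EX(D_t)$ outputs the training example with some probability
$\lambda_t\ge1/2$, and this event is independent of $x$. So for every
$c:X\to\zo$,
\begin{align*}
\false^+_{D_t}(c)&=\lambda_t\,P[c=1,\,f=0],\\
\false^-_{D_t}(c)&=\lambda_t\,P[c=0,\,f=1]+\tfrac12\,Q[g_{t-1}=0,\,c=0].
\end{align*}
Let $q_t=Q[g_t=0,\,f=0]$. Taking $c=f$ shows that $f$ has no false positives
and that $\opt_+(D_t)\le q_{t-1}/2$. Taking $c=c_t$, the two guarantees of $L$,
multiplied by $2$, now give
\begin{align}
P[c_t=1,\,f=0]&\le\eta,\label{eq:pos}\\
P[c_t=0,\,f=1]+Q[g_t=0]&\le q_{t-1}+\eta.\label{eq:neg}
\end{align}
We have $Q[g_t=0]=q_t+Q[g_t=0,\,f=1]$, and $g(x)=0$ implies
$c_t(x)=g_t(x)=0$. Thus \eqref{eq:neg} yields, for every $t$,
\begin{equation}\label{eq:key}
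P[g=0,\,f=1]+Q[g=0,\,f=1]\ \le\ q_{t-1}-q_t+\eta .
\end{equation}
The left side does not depend on $t$, and the average of the right side over
$t=1,\dots,T$ is $(q_0-q_T)/T+\eta\le 1/T+\eta$. Finally, \eqref{eq:pos} and
the union bound give $P[g=1,\,f=0]\le T\eta$. Altogether,
\[
\err_P(g;f)+Q[g=0,\,f=1]\le \frac1T+\eta+T\eta\le\frac3T\le\eps.\qedhere
\]
\end{proof}

For the converse we again replace the examples that we cannot use. This time a
single negative example stands in for all the positive ones.

\begin{theorem}\label{thm:converse}
Every PQ-learnable class $C$ is reliably learnable.
\end{theorem}

\begin{proof}
Exchanging $0$ and $1$ in labels and predictions turns a PQ-learner for $C$
into one for $\bar C$. It therefore suffices to construct a positive reliable
learner for $C$. Given $D$, fix for the analysis some $f\in C$ with
$\false^+_D(f)=0$ and $\false^-_D(f)\le\opt_+(D)+\eps/2$. Under $D$, the label
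$y=0$ almost surely implies $f(x)=0$.

Draw $k=\lceil\eps^{-1}\ln(2/\delta)\rceil$ examples from $D$. If none is
negative, return the constant $1$. This answer is invalid only if
$D[y=0]>\eps$, in which case it is given with probability at most
$(1-\eps)^k\le\delta/2$.

Otherwise, fix the first negative example $(x_0,0)$. For a fresh
$(x,y)\sim D$, let $Q$ be the law of $x$, and let $P$ be the law of the point
that equals $x$ if $y=0$ and $x_0$ if $y=1$. With probability one $f(x_0)=0$,
and then $P[f=0]=1$. So labeling every draw from $P$ with $0$ simulates
$\EX(P,f)$ exactly. A query to $\EX(P,f)$ or to $\EX(Q)$ costs one draw from
$D$, so the simulation takes polynomial time.

Run the PQ-learner with parameters $\eps/2,\delta/2$ to obtain $h$, and return
the classifier $g$ that is $0$ exactly where $h=0$. If this call succeeds, then
\begin{align*}
\false^+_D(g)&=D[h=\bot,\,y=0]+D[h=1,\,y=0]
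  \le\rej_P(h)+\err_Q(h;f)\le\eps,\\
\false^-_D(g)&\le D[f=0,\,y=1]+D[h=0,\,f=1]
  \le\false^-_D(f)+\err_Q(h;f)\le\opt_+(D)+\eps.
\end{align*}
The total failure probability is at most $\delta/2+\delta/2=\delta$.
\end{proof}

\end{document}
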